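# A Variant of Todd's Low-Complexity Algorithm that Solves Linear Programs Exactly in Õ(r² ln(nκ)) Expected Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao [12] proves that a variant of Todd's low-complexity algorithm reaches precision $t$ in $O(\sqrt n\,t)$ iterations. We combine the same two search directions with random sampling of bases and obtain a bound in which $t$ does not appear and $n$ appears only through logarithms. Let the $m\times n$ constraint matrix have full row rank and circuit imbalance $\kappa$, let $r=\min\{m,n-m\}$, and suppose that an optimal solution exists. In real arithmetic, our method finds exact primal and dual optimal solutions after an expected $O(r^2\ln^7 n\,\ln(n\kappa))$ interior-point iterations on auxiliary polytopes. The right-hand side and the costs are arbitrary, and no starting point is needed.

**Key words.** Linear programming, interior point algorithm, potential function, circuit imbalance, random sampling.

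## 1 Introduction

Since the work of Karmarkar [10], most iteration bounds for interior-point algorithms have been a function of the dimension multiplied by the precision $t$. Todd [17] attains $O(\sqrt n\,t)$ using only the affine-scaling and centering directions. Liao [12, Theorem 2.5] proves the same bound, from a start of potential $O(\sqrt n\,t)$, for a combination of these directions with a better guaranteed descent. Lee and Sidford [11] replace $\sqrt n$ by $\sqrt m$ times a power of $\ln n$. For an exact solution, however, $t$ must grow with the data $b$ and $c$, and for real data it has no a priori bound.

Another line of work, begun by Tardos [16], removes $b$ and $c$ from the bound. We state its results in terms of the circuit imbalance $\kappa$ of the constraint matrix. Vavasis and Ye [18] need $O(n^{3.5}\ln(n\kappa))$ iterations. Dadush, Huiberts, Natura and Végh [4] need $O(n^{2.5}\ln n\,\ln(n\kappa^*))$, where $\kappa^*$ is the infimum of $\kappa$ over column scalings. Dadush, Natura and Végh [6] use $O(mn)$ calls to an approximate solver, each at precision $O(\ln(n\kappa))$. For bounds in terms of the shape of the central path, see [1, 5].

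Two other results are close to ours. Dadush, Végh and Zambelli [7] use a number of separation oracle calls that is quadratic in the dimension, but their condition number involves the right-hand sides of the inequalities. The recent preprint [19] announces a strongly polynomial algorithm with $O(nm^2+m^{50})$ operations. That bound is free of $\kappa$ and is not comparable with ours.

In this paper we give a randomized algorithm that solves any linear program having an optimal solution exactly, in real arithmetic, in an expected
$$O\big(r^2\ln^7 n\,\ln(n\kappa)\big),\qquad r=\min\{m,n-m\},$$
iterations with the barrier of [11]. With the logarithmic barrier, each iteration is one projection as in [12], and the bound is $O(nr\ln(en/r)\ln n\,\ln(n\kappa))$.

In Section 2 we study the freezing model: take centering and affine-scaling steps, and freeze a slack once it has become small. This locates the optimal dual vertex to moderate accuracy in a number of steps nearly linear in $m$, whatever $b$ is. In Section 3 we study the sampling model: repeat the computation around a random basic solution, so that an expected $O(m\ln(en/m))$ repetitions suffice, whatever $c$ is. Section 4 contains the main theorem and compares the bounds.

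Several ingredients are borrowed. The two kinds of step and the use of an implicit potential come from [17, 12]. Fixing variables by proximity comes from [16, 6]. Jiang [8] carries a volume potential across reductions of dimension in a cutting-plane method, as we do with a barrier value. The sampling argument is in the tradition of Clarkson [2], Seidel [15] and Karger, Klein and Tarjan [9].

## 2 The freezing model

Our problem and its dual are
$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$
$$\min\{\hat x^Ts: s\in S,\ s\ge 0\}.\tag{D}$$
Here $\mathcal R$ is the row space of $A$, $S:=c+\mathcal R$, and $\hat x$ is any solution of $A\hat x=b$. We assume that $A$ is $m\times n$ of rank $m$, that $1\le m<n$, and that (P) has an optimal solution. The all-ones vector is $e$.

A basis is a set $B$ of $m$ indices with $A_B$ nonsingular. The circuit imbalance is
$$\kappa:=\max\{|(A_B^{-1}A)_{ij}| : B\text{ a basis},\ i,j\text{ arbitrary}\}\ \ge 1 .$$
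For an integer matrix, $\kappa$ is at most the largest absolute value of a subdeterminant. Since $h^T=h_B^TA_B^{-1}A$ for $h\in\mathcal R$,
$$\|h\|_\infty\le n\kappa\|h_B\|_\infty\qquad(h\in\mathcal R,\ B\text{ a basis}).\tag{1}$$

A nonzero vector of a subspace is *elementary* if its support is minimal. Scale an elementary vector of $\mathcal R$ or of $\ker A$ so that a chosen nonzero entry is $1$. Its other nonzero entries then occur, up to sign, in a row or a column of some $A_B^{-1}A$. Hence any two nonzero entries have ratio at most $\kappa$ in absolute value. Every vector $v$ of a subspace of $R^n$ is a sum of at most $n$ elementary vectors $h$ that *conform* to it, meaning that $h_iv_i\ge0$ and $|h_i|\le|v_i|$ for all $i$ [14].

For $\ell\in R^n$ and $u\in(R\cup\{\infty\})^n$, put $D(\ell,u):=\{s\in S:\ell\le s\le u\}$. We minimize lexicographically the list of objectives
$$\hat x^Ts,\ s_1,\ \dots,\ s_n.\tag{2}$$
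On $S$, the first objective differs by a constant from $x^Ts$ for any feasible $x$ of (P). So all of them are bounded below on $D(\ell,u)$. If this set is nonempty, it therefore has a unique lexicographic minimizer $s(\ell,u)$.

Our target is $s^*:=s(0,\infty)$. It is optimal in (D). It is also a vertex, so it vanishes on some basis. The following is a form of the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [3].

**Proposition 2.1** *Suppose that $D(\ell,u)$ and $D(\ell',u')$ are nonempty, that $u$ and $u'$ are infinite in the same places, and that corresponding finite bounds differ by at most $\rho$. Then $\|s(\ell,u)-s(\ell',u')\|_\infty\le n\kappa\rho$.*

**Proof.** Call the two points $s$ and $s'$, and let $h$ be a term of a conformal decomposition of $s'-s\in\mathcal R$. The vector $(\hat x^Th,h_1,\dots,h_n)$ is nonzero.

If it is lexicographically negative, then $h$ is not a feasible direction of $D(\ell,u)$ at $s$. So for some $i$, either $h_i<0$ and $s_i=\ell_i$, or $h_i>0$ and $s_i=u_i$. By conformity $s'_i$ lies beyond this bound, and it does so by at most $\rho$. Thus $|h_i|\le\rho$ and $\|h\|_\infty\le\kappa\rho$.

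If the vector is lexicographically positive, apply the same argument to $-h$ at $s'$. Summing over the terms proves the claim. $\square$

We now describe the steps. Let $P\subset R^k$, $k\le m+1$, be a polytope given by at most $3n$ inequalities, which hold strictly at some point. The affine functions that these inequalities require to be nonnegative are the *slacks*. When $P\subset S$, we identify $S$ with $R^m$ by $s\mapsto s_B$ for some basis $B$.

Let $F$ be a $\vartheta$-self-concordant barrier for $P$, normalized for the analysis so that $\min F=0$. Write $\|h\|_y:=(h^T\nabla^2F(y)h)^{1/2}$. We use these standard facts [13, Sections 4.1 and 4.2].

**Proposition 2.2** *Let $y\in\operatorname{int}P$ and $\nu=\|h\|_y$.*

*(a) If $\nu<1$, then $y+h\in\operatorname{int}P$. If $\nu\le\frac12$, then $F(y+h)\le F(y)+\nabla F(y)^Th+\nu^2$.*

*(b) If $y+h\in\operatorname{int}P$, then*
$$F(y+h)\ge F(y)+\nabla F(y)^Th+\frac{\nu^2}{2(1+\nu)},\qquad (\nabla F(y+h)-\nabla F(y))^Th\ge\frac{\nu^2}{1+\nu}.$$

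*(c) $\nabla F(y)^T(z-y)\le\vartheta$ for all $z\in P$.*

By (a), every slack $a$ satisfies
$$|a(y+h)-a(y)|\le\|h\|_y\,a(y)\quad\text{for all }h.\tag{3}$$

**Lemma 2.3** *If every slack is at least $\gamma>0$ at $y$ and varies by at most $R$ over $P$, then $F(y)\le\vartheta\ln(1+R/\gamma)$.*

**Proof.** Let $z$ minimize $F$, and put $\lambda=(1+R/\gamma)^{-1}$. Every slack satisfies $a(y)\ge\lambda a(z)$, so $y=z+(1-\lambda)(w-z)$ for some $w\in P$. By Proposition 2.2(c), the derivative of $F(z+\xi(w-z))$ in $\xi$ is at most $\vartheta/(1-\xi)$. Integrate from $0$ to $1-\lambda$. $\square$

At the current point $y$ we need a vector $p$ and a matrix $Q$ with
$$\nabla^2F(y)\preceq Q\preceq2\nabla^2F(y),\qquad |(p-\nabla F(y))^Th|\le0.01\,|h|\quad\text{for all }h,\tag{4}$$
where $\langle h,h'\rangle:=h^TQh'$ and $|h|:=\langle h,h\rangle^{1/2}$. The logarithmic barrier supplies these exactly, with $\vartheta=3n$.

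Our other choice is the barrier of Lee and Sidford [11, Theorem 3]. Their theorem applies to a strictly feasible system of $q$ inequalities in $R^k$ whose matrix has full column rank and no zero row. It gives a barrier with parameter $O(k\ln^5q)$. Its gradient can be computed to error $\delta$ in the dual local norm, and its Hessian to within factors $1\pm\delta$, in $O(qk^2\ln q\,\ln(q/\delta))$ operations. Dropping constant slacks, taking $\delta=0.01$ and dividing the approximate Hessian by $0.99$ gives (4).

From now on $\vartheta$ is a common upper bound on the parameters of the barriers used, with $m\le\vartheta\le3n$. Using the better of the two barriers, we may take
$$\vartheta=O(\min\{n,\ m\ln^5n\}).\tag{5}$$

The state of the method consists of a point $y\in\operatorname{int}P$, an affine subspace $L\ni y$, and a linear objective $g$. Define $c_p,e_p\in L-y$ by
$$\langle c_p,h\rangle=g^Th,\qquad\langle e_p,h\rangle=-p^Th\qquad(h\in L-y).$$
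Thus $-c_p$ is the affine-scaling direction and $e_p$ is the centering direction. Put
$$d:=-\beta c_p+e_p,\qquad\beta:=\max\{0,\langle c_p,e_p\rangle/|c_p|^2\},$$
with $\beta=0$ if $c_p=0$. We call $y$ *centered* if $|d|<0.03$. There are two steps.

- At a point that is not centered, the *centering step* is $y_+=y+0.01\,d/|d|$.
- At a centered point with $c_p\ne0$, the *affine step* is $y_+=y-0.5\,c_p/|c_p|$.

An *iteration* computes $p,Q,c_p,e_p$ and takes at most one step. For the analysis only, define
$$\Phi:=\min\{F(z):z\in L\cap\operatorname{int}P,\ g^Tz\le g^Ty\},\qquad E:=F(y)-\Phi\ge0,\qquad\psi:=E-11\Phi .$$
The potential $\psi$ does not change when $g$ is multiplied by a positive number. This is why the size of $b$ will play no role.

**Lemma 2.4** *(a) A centering step does not decrease $\Phi$, and it decreases $E$ by at least $10^{-4}$.*

*(b) At a centered point, $E\le\frac14$. An affine step increases $\Phi$ by at least $\frac1{40}$ and ends with $E\le\frac14$.*

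*(c) Each step decreases $\psi$ by at least $10^{-4}$.*

**Proof.** The choice of $\beta$ gives $\langle c_p,d\rangle\le0$ and $\beta\langle c_p,d\rangle=0$. Hence $g^Td\le0$ and $p^Td=-|d|^2$. The first relation shows that a centering step does not decrease $\Phi$. By the second, (4) and Proposition 2.2(a), the step changes $F$ by at most $-3\cdot10^{-4}+10^{-4}+10^{-4}$. This proves (a).

At a centered point, $p^Th+\beta g^Th=-\langle d,h\rangle$ for $h\in L-y$. Therefore
$$|\nabla F(y)^Th+\beta g^Th|\le0.04\,|h|\qquad(h\in L-y).\tag{6}$$
If $|h|\ge\frac12$, then $\nu=\|h\|_y\ge|h|/\sqrt2\ge0.35$, and so $\nu^2/(2(1+\nu))\ge|h|/11$. For $y+h\in L\cap\operatorname{int}P$, Proposition 2.2(b) and (6) now give
$$F(y+h)\ge F(y)-\beta g^Th+\begin{cases}1/40&\text{if }|h|\ge\frac12,\\-0.02&\text{if }|h|<\frac12.\end{cases}\tag{7}$$
Applying this to all $h$ with $g^Th\le0$ shows that $E\le0.02$.

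The affine step lowers $g^Ty$ by $|c_p|/2$. Any $h\in L-y$ with $g^Th\le-|c_p|/2$ has $|h|\ge\frac12$. So by (7),
$$\Phi_+\ge F(y)+\tfrac12\beta|c_p|+\tfrac1{40}\ge\Phi+\tfrac1{40}.$$
By (6) and Proposition 2.2(a), $F(y_+)\le F(y)+\frac12\beta|c_p|+0.27$. Subtracting gives $E_+\le\frac14$, which proves (b).

An affine step thus changes $\psi$ by at most $\frac14-\frac{11}{40}$. Together with (a), this proves (c). $\square$

The next lemma shows that a slack which is small at a centered point is also small at every better point.

**Lemma 2.5** *If $y$ is centered, $z\in P\cap L$ and $g^Tz\le g^Ty$, then $|a(z)-a(y)|\le4\vartheta\,a(y)$ for every slack $a$.*

**Proof.** Let $h=z-y$ and $\nu=\|h\|_y$. By (3) it is enough to show that $\nu\le4\vartheta$, so assume $\nu>1$. By (6), $\nabla F(y)^Th\ge-0.06\nu$. The point $w=y+h/\nu$ is interior, and Proposition 2.2(b) gives $\nabla F(w)^Th\ge-0.06\nu+\nu/2$. By Proposition 2.2(c),
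$$\vartheta\ge\nabla F(w)^T(z-w)\ge0.44(\nu-1).$$
Hence $\nu\le4\vartheta$. $\square$

**Algorithm F.** The input is a bounded set $P=D(\ell,u)$, an interior point $y$ and a tolerance $\epsilon>0$. Start with $L=S$ and $g=0$. While $\dim L>0$, carry out the first rule that applies.

1. If $y$ is not centered, take a centering step.
2. If a slack $s_i-\ell_i$ or $u_i-s_i$ is nonconstant on $L$ and is at most $\epsilon$ at $y$, *freeze* it: replace $L$ by $\{s\in L:s_i=y_i\}$.
3. If $g$ is constant on $L$, replace it by the first objective in (2) that is nonconstant on $L$.
4. Take an affine step.

When $\dim L=0$, return $y$. The barrier $F$ stays the same throughout the run.

**Theorem 2.6** *Suppose that every slack is at least $5\vartheta\epsilon$ at the starting point and varies by at most $R$ over $P$. Then Algorithm F stops after $O(\vartheta\ln(2+R/\epsilon))$ iterations. Its output $\tilde s$ satisfies*
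$$\|\tilde s-s(\ell,u)\|_\infty\le12n^3\kappa\epsilon .$$

**Proof.** Rule 2 is used at most $m$ times. So is rule 3, since a freeze separates any two of its uses. Neither rule moves $y$ or enlarges the set in the definition of $\Phi$. Hence neither increases $E$ or $\psi$.

We first bound the slacks from below. Up to the first centered point we have $g=0$, $L=S$ and $\Phi=0$. At that point every slack is at least $\epsilon$, by Lemma 2.5 with $z$ equal to the starting point. Call this moment, and the beginning of each affine step, a *checkpoint*. At every checkpoint, all slacks that are nonconstant on $L$ are at least $\epsilon$.

By Lemma 2.4, a checkpoint is followed by at most one affine step and $2500$ centering steps before the next checkpoint or the end. By (3), these multiply a slack by at least $\frac12(0.99)^{2500}>10^{-12}$. A slack that has become constant on $L$ never changes again. So from the first checkpoint on, every slack is at least $10^{-12}\epsilon$.

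Let $M=\vartheta\ln(1+10^{12}R/\epsilon)$. By Lemma 2.3, $\psi\le M$ at the start and $\Phi\le M$ throughout. Thus $\psi\ge-11M$ throughout, and Lemma 2.4(c) allows at most $12\cdot10^4M$ steps. Since $m\le\vartheta$, the iteration bound follows.

For the error bound, let $z$ be the lexicographic minimizer over the current set $P\cap L$. It equals $s(\ell,u)$ at the start and $\tilde s$ at the end. Either $g=0$, or all objectives that precede $g$ in (2) are constant on $L$. In both cases $g^Tz\le g^Ty$. So when coordinate $i$ is frozen, Lemma 2.5 gives $|z_i-y_i|\le4\vartheta\epsilon$.

Compare the two problems obtained from $P\cap L$ by fixing $s_i$ at $z_i$ and at $y_i$. Both are feasible and have the form required in Proposition 2.1. Their minimizers are the old $z$ and the new $z$. Hence each of the $m$ freezes moves $z$ by at most $4n\kappa\vartheta\epsilon$. The total is at most $12n^3\kappa\epsilon$. $\square$

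## 3 The sampling model

The entries of $s^*$ can have $n-m$ unrelated orders of magnitude, and Algorithm F resolves only a limited range of them. We use random bases to skip most of these magnitudes. Throughout this section, $N$ is a given number with
$$N\ge100n\kappa.\tag{8}$$

For a basis $B$, let $s^B$ be the point of $S$ that vanishes on $B$. It need not be nonnegative. Put $\sigma(B):=\|s^*_B\|_\infty$. By (1),
$$\|s^*-s^B\|_\infty\le n\kappa\,\sigma(B).\tag{9}$$
The following test looks for $s^*$ near $s^B$ at a trial scale $\tau>0$.

**Test $T(B,\tau)$.** Put $\rho=\tau N^{-5}$ and $\epsilon=\tau N^{-7}$.

1. If some entry of $s^B$ is less than $-N^2\tau$, report failure.
2. Consider the polytope
$$P_1=\{(s,\lambda):s\in S,\ s+\lambda e\ge0,\ s_B\le\tfrac12N\tau e,\ 0\le\lambda\le3N^2\tau\},$$
with objective $\lambda$ and $L=S\times R$. Starting from $(s^B,2N^2\tau)$, take affine steps at centered points and centering steps elsewhere, until $\lambda\le\rho/2$. Report failure if this needs more than $2\cdot10^6\vartheta\ln N$ steps.
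3. From the point $s$ so obtained, run Algorithm F with tolerance $\epsilon$ on $D(-\rho e,u)$, where $u_i=N\tau$ for $i\in B$ and $u_i=\infty$ otherwise. Let $\tilde s$ be the output.
4. If $\tilde s_B\le\frac12N\tau e$, report success and return $\tilde s$. Otherwise report failure.

**Lemma 3.1** *The test takes $O(\vartheta\ln N)$ iterations. If it succeeds, then $\|\tilde s-s^*\|_\infty\le\tau N^{-3}$. If $\sigma(B)\le N\tau/8$, then it succeeds.*

**Proof.** In both polytopes, each coordinate of $s_B$ ranges over an interval of length at most $4N^2\tau$. By (1) and (8), every slack varies by at most $N^3\tau$. In both runs, all slacks at the starting point are at least $\rho/2\ge5\vartheta\epsilon$. The cap in step 2 and Theorem 2.6 give the iteration bound.

Suppose that step 3 is reached. Put $s^\circ=s(-\rho e,u)$ and $s^\rho=s(-\rho e,\infty)$. Theorem 2.6 and Proposition 2.1 give
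$$\|\tilde s-s^\circ\|_\infty\le\tau N^{-4},\qquad\|s^\rho-s^*\|_\infty\le\tau N^{-4}.\tag{10}$$
If the test succeeds, no upper bound is active at $s^\circ$. Then $s^\circ=s^\rho$, for otherwise a short move from $s^\circ$ towards $s^\rho$ would be feasible and lexicographically improving. The error bound follows from (10).

Now let $\sigma(B)\le N\tau/8$. Step 1 is passed, by (9) and $s^*\ge0$. All slacks of $P_1$ are at least $\rho/2$ at $z=(s^*,\rho/2)$. By Lemma 2.3, the barrier is at most
$$\vartheta\ln(1+2N^8)\le9\vartheta\ln N$$
both at $z$ and at the starting point. As long as $\lambda>\rho/2$, we have $\Phi\le F(z)$, so $\psi$ has fallen by at most $108\vartheta\ln N$. By Lemma 2.4(c), step 2 ends before its cap.

By (10), $s^\rho$ satisfies the upper bounds, so $s^\circ=s^\rho$. Then (10) shows that step 4 reports success. $\square$

**Algorithm S.** Start with $G=\{1,\dots,n\}$ and repeat the following *round*.

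1. Draw a new uniformly random ordering of $\{1,\dots,n\}$. Scan $G$ in this order, keeping an index if its column is not in the span of the columns already kept. Call the resulting set $B$. If $s^B=0$, return $s^B$.
2. Let $\tau_1<\dots<\tau_k$ be the distinct positive values of $|s^B_i|$. Run $T(B,\tau_k)$. By bisection, find $j$ such that $T(B,\tau_j)$ succeeds and either $j=1$ or $T(B,\tau_{j-1})$ fails. Let $\tau=\tau_j$, and let $\tilde s$ be the output of $T(B,\tau)$.
3. If $\tilde s_i\le\tau N^{-2}$ for all $i\in B$, return $s^B$. Otherwise replace $G$ by
$$G_+=\{i\in G:\tilde s_i\le\tau N^{-2}\}.$$

The bisection keeps a successful upper index and a lower index that is either $0$ or unsuccessful. It uses $O(\ln n)$ tests and does not need their outcomes to be monotone.

**Lemma 3.2** *The set $G$ always contains $\{i:s_i^*=0\}$, and every round is well defined. If $\sigma(B)=0$, the round returns $s^*$. If $\sigma(B)>0$, the algorithm continues, and*
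$$G_+\subset\{i\in G:s^*_i<\sigma(B)\}.$$

**Proof.** Suppose that $G$ contains the zero set of $s^*$ when the round begins. Then it contains a basis $B^*$ on which $s^*$ vanishes, so $B$ is a basis. Put $\tau^*=\|s^B_{B^*}\|_\infty$. Applying (1) to $s^*-s^B$ with each of the two bases gives
$$\sigma(B)\le n\kappa\,\tau^*,\qquad\tau^*\le n\kappa\,\sigma(B).\tag{11}$$
If $s^B=0$, then $\sigma(B)=0$ and $s^*=s^B$, as required.

Otherwise, (8), (11) and Lemma 3.1 show that the test succeeds at every $\tau_i\ge\tau^*$. In particular it succeeds at $\tau_k$, so step 2 is well defined. Every $i$ with $s_i^*=0$ has $\tilde s_i\le\tau N^{-3}$, and so remains in $G$. If $\sigma(B)=0$, the same estimate shows that step 3 returns $s^B=s^*$.

Let $\sigma(B)>0$. Then $\tau^*$ is one of the $\tau_i$. Since every failed test was at a value below $\tau^*$, we have $\tau\le\tau^*$. Thus $\sigma(B)\ge100\tau/N$ by (11). Every $i$ with $s_i^*\ge\sigma(B)$ therefore has $\tilde s_i>\tau N^{-2}$. At least one such index lies in $B$, so the algorithm continues, and no such index lies in $G_+$. $\square$

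To count the rounds, let $\operatorname{rk}J$ be the rank of $A_J$. Let $J_j$ be the set of the first $j$ indices in a uniformly random ordering, and put
$$\Theta(G):=\sum_{j=1}^n\frac1j\,\mathbf E[\operatorname{rk}(G\cap J_j)].$$
Since $\operatorname{rk}(G\cap J_j)\le\min\{j,m\}$, we have $0\le\Theta(G)\le m\ln(en/m)$.

**Lemma 3.3** *Fix $G'\subset G$, and draw $B$ from $G$ as in step 1. Then $\Theta(G)-\Theta(G')\ge\Pr[B\not\subset G']$.*

**Proof.** Condition on the set $J_j=J$. Call $i\in(G\setminus G')\cap J$ *essential* if its column is not in the span of the other columns of $G\cap J$. Deleting the essential indices one at a time lowers the rank by one each time. So there are at most $\operatorname{rk}(G\cap J)-\operatorname{rk}(G'\cap J)$ of them.

The $j$th index of the ordering is uniform in $J$, and it belongs to $B\setminus G'$ exactly when it is essential. Taking expectations and summing over $j$ gives
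$$\mathbf E|B\setminus G'|\le\Theta(G)-\Theta(G').\qquad\square$$

**Theorem 3.4** *Under (8), Algorithm S returns $s^*$. The expected number of rounds is at most $2m\ln(en/m)+2$. The expected number of iterations is*
$$O\big(\vartheta\,m\ln(en/m)\ln n\,\ln N\big).$$

**Proof.** By Lemma 3.2, each round either returns $s^*$ or shrinks $G$, so there are at most $n$ rounds. Let $X=\Theta(G)+1$ while the algorithm runs, and let $X=0$ once it has stopped.

Condition on the history before a round, and let $B'$ be an independent copy of its basis $B$. We claim that the round lowers $X$ by at least
$$\Pr[\sigma(B')\ge\sigma(B)\mid B].$$
If $\sigma(B)=0$, the algorithm stops and $X$ falls by at least $1$. If $\sigma(B)>0$, then $\sigma(B')\ge\sigma(B)$ implies $B'\not\subset G_+$ by Lemma 3.2, and Lemma 3.3 gives the claim.

By symmetry, $\Pr[\sigma(B')\ge\sigma(B)]\ge\frac12$. So every round lowers $X$ by at least $\frac12$ in conditional expectation. Since $X\ge0$, and $X\le m\ln(en/m)+1$ at the start, the bound on the rounds follows. Each round has $O(\ln n)$ tests, and Lemma 3.1 completes the proof. $\square$

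## 4 Complexity results

It remains to recover a primal solution and to dispense with knowledge of $\kappa$. For the first task we use geometrically growing costs, much as in [16]. For the second we use the squaring device of [18]. The model of computation is exact real arithmetic with square roots and random choices.

**Theorem 4.1** *Let $A$ be $m\times n$ of rank $m$, with $1\le m<n$, and let $r=\min\{m,n-m\}$. Suppose that (P) has an optimal solution. There is a randomized algorithm which, given only $A$, $b$ and $c$, returns exact optimal solutions of (P) and (D) after an expected*
$$O\big(\min\{n,\,r\ln^5n\}\cdot r\ln(en/r)\,\ln n\,\ln(n\kappa)\big)\tag{12}$$
*iterations. This is $O(r^2\ln^7n\,\ln(n\kappa))$. With the logarithmic barrier alone, (12) holds with $n$ in place of the minimum.*

*Each iteration is made on a polytope of dimension at most $r+1$ with at most $3n$ inequalities. After an initial Gaussian elimination, the work is $O(nr^2\ln^2n)$ arithmetic operations per iteration.*

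**Proof.** If $m>n-m$, choose $A'$ whose rows form a basis of $\ker A$. Then (D) is the standard-form problem
$$\min\{\hat x^Ts:A's=A'c,\ s\ge0\},$$
and its dual is (P). A tableau $[I\ \ T]$ of $A$ corresponds to the tableau $[-T^T\ \ I]$ of $A'$, so $\kappa$ is unchanged. We may therefore assume that $m=r$.

Suppose first that $N$ satisfies (8). Compute $s^*$ by Algorithm S, and let $Z=\{i:s^*_i=0\}$. The matrix $A_Z$ has rank $m$ and circuit imbalance at most $\kappa$. By complementary slackness, the problem
$$\min\Big\{\sum_{i\in Z}N^ix_i:A_Zx_Z=b,\ x_Z\ge0\Big\}\tag{13}$$
is feasible. Each of its feasible points, extended by zeros, is optimal in (P). If $|Z|=m$, we solve the equations and are done.

Otherwise apply Algorithm S to (13), which has an optimal solution because its costs are positive. Let $B'$ be the zero set of the output. It contains a basis. If its columns were dependent, it would support an elementary vector $v$ of $\ker A_Z$, and we would have $\sum_iN^iv_i=0$. But for the largest index $k$ in the support of $v$,
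$$\Big|\sum_{i<k}N^iv_i\Big|\le n\kappa N^{k-1}|v_k|<N^k|v_k|.$$
So $B'$ is a basis. An optimal solution of (13) is supported on $B'$, and is therefore given by $x_{B'}=A_{B'}^{-1}b$.

When $\kappa$ is unknown, make successive trials with $N_0=100n$ and $N_{j+1}=N_j^2$. Give each trial an iteration budget of four times the bound that Theorem 3.4 provides for its two runs. Abandon a trial if the budget is exhausted or if a prescribed operation cannot be carried out. Accept its output only if the two solutions are feasible and complementary. Accepted answers are then always correct.

By Markov's inequality, each trial satisfying (8) succeeds with probability at least $\frac34$. The budgets double from one trial to the next, and the first trial satisfying (8) has $N\le(100n\kappa)^2$. The earlier budgets form a geometric series. So do the expected costs of the later trials, since $2\cdot\frac14<1$. The expected total is thus of the order of the budget of that first trial. By (5), this gives (12).

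Finally, an iteration needs (4) and $O(nm^2)$ further operations. A round needs $O(nm^2+n\ln n)$ operations outside its tests. This gives the bound on the work. $\square$

The guarantee of [12] can be kept as well. Alternate the iterations of Liao's Algorithm 1 with ours, and stop when either has finished.

**Corollary 4.2** *Suppose that $A$ is as in Theorem 4.1 and that the hypotheses of [12, Theorem 2.5] hold. That is, a strictly feasible $x^0$ is given, and its primal-dual potential with some strictly feasible $s^0$ is $O(\sqrt n\,t)$. Then a feasible point of (P) with cost within $2^{-t}$ of the optimum is found in an expected*
$$O\big(\min\{\sqrt n\,t,\ r^2\ln^7n\,\ln(n\kappa)\}\big)$$
*iterations, and in $O(\sqrt n\,t)$ iterations with certainty.*

In both statements $\kappa$ can be replaced by $\kappa^*$ after preprocessing. Indeed, [4] computes in $O(m^2n^2+n^3)$ operations a column scaling after which $\ln(n\kappa)=O(\ln(n\kappa^*))$.

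Table 1 compares bounds that do not depend on $b$ and $c$. The rows for [6] are our own accounting. They charge each of its $O(mn)$ calls $\sqrt n$ or $\sqrt m$ iterations per bit of precision. The last of these rows also uses Clarkson's reduction to an expected $O(m\ln n)$ problems with $O(m^2)$ variables.

Table 1: Iterations for an exact solution when $m\le n/2$, omitting the factor $\ln(n\kappa)$ and powers of $\ln n$.

| Method | Iterations | Case $n=m^2$ |
|---|---|---|
| Vavasis and Ye [18] | $n^{3.5}$ | $m^7$ |
| Dadush, Huiberts, Natura and Végh [4] | $n^{2.5}$ | $m^5$ |
| [6] with an $O(\sqrt n\,t)$ method | $mn^{1.5}$ | $m^4$ |
| [6] with [11] | $m^{1.5}n$ | $m^{3.5}$ |
| [6] with [11] and [2], expected | $m^{4.5}$ | $m^{4.5}$ |
| Theorem 4.1, logarithmic barrier, expected | $mn$ | $m^3$ |
| Theorem 4.1, barrier of [11], expected | $m^2$ | $m^2$ |

## 5 Conclusion

Each of the two models removes one data vector from the iteration bound. In the freezing model, a single barrier value pays for all $m$ reductions of dimension. Consequently an arbitrary $b$ costs only $O(\vartheta\ln(n\kappa))$ iterations per test. In the sampling model, each round rules out at least half of the current distribution of bases on average. Consequently an arbitrary $c$ costs only an expected $O(m\ln(en/m))$ rounds.

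The result improves on $O(\sqrt n\,t)$ when $t$ is large or when an exact solution is wanted. It is a statement about real arithmetic, and it is not a strongly polynomial bound for general matrices. The constants were chosen to simplify the proofs, and we report no numerical experiments. We do not know whether the same bound can be attained without randomization, or whether the exponent of $r$ can be lowered.
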